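# Boundedness and rank invariance of fixed point continuation for Schatten p-quasi-norm regularized least squares as the regularization parameter vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point continuation algorithm with extrapolation minimizes $\frac12\|\mathcal A(X)-b\|^2+\lambda\|X\|_p^p$ ($0<p<1$) for decreasing values of $\lambda$. Its known rank invariance concerns a single $\lambda$ and rests on a singular value bound that vanishes with $\lambda$. We study the limit $\lambda\to0$ for arbitrary data and a fixed step size $\mu<1/\|\mathcal A\|^2$. First, we prove that the global stationary points for all $\lambda>0$ form a bounded set, although local minimizers can diverge. Second, if $p$ is irrational, their nonzero singular values have a positive lower bound independent of $\lambda$. In that case the algorithm, with exact SVDs, geometrically decreasing $\lambda$ and inner tolerances $o(\lambda^{2/(2-p)})$, changes rank only finitely often, and every accumulation point of its stage outputs has the final rank. For a given matrix size, the same holds for all but finitely many rational $p$. Third, for every rational $p$ we construct data for which the lower bound and the rank invariance fail. There the constrained problem has a unique solution, yet every global minimizer of the regularized problem has larger rank for all small $\lambda$.

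**Keywords.** Schatten p-quasi-norm, fixed point continuation, global stationary point, rank invariance, lower bound theory, normal crossings

**AMS subject classification.** 90C26, 65K05, 14P15

## 1 Introduction

A standard nonconvex model for recovering a low-rank matrix from linear measurements is
$$\min_{X\in\mathbb R^{m\times n}}\ \|X\|_p^p\quad\text{s.t.}\quad \mathcal A(X)=b,\tag{1.1}$$
where $0<p<1$, $\|X\|_p^p=\sum_i\sigma_i(X)^p$, and $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^d$ is linear. It is usually approached through the regularized problem
$$\min_{X\in\mathbb R^{m\times n}}\ f_\lambda(X):=\theta(X)+\lambda\|X\|_p^p,\qquad \theta(X):=\tfrac12\|\mathcal A(X)-b\|^2.\tag{1.2}$$

Fixed point continuation solves (1.2) by thresholding iterations, decreases $\lambda$, and restarts from the last iterate. Ma, Goldfarb and Chen [9] developed it for the nuclear norm, and Peng, Xiu and Yu [11] for $0<p<1$. Zhang and Peng [19] added extrapolation. For fixed $\lambda$ they showed that accumulation points are *global stationary points*, that is, fixed points of the thresholding map. They also proved *rank invariance*: the rank of the iterates becomes constant and equals the rank of every accumulation point.

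Rank invariance holds because thresholding never returns a nonzero singular value below a constant multiple of $\lambda^{1/(2-p)}$. This is an instance of the lower bound theory begun by Chen, Xu and Ye [3] for vectors and extended to matrices in [8, 11, 18]. These bounds tend to zero with $\lambda$. The rank identification results of [10, 15] and the recent convergence results of [13] also keep $\lambda$ fixed.

Results for a changing parameter need assumptions on the data or on the limit. Bach [1] gives conditions for rank consistency of the nuclear norm, and Goldfarb and Ma [5] assume restricted isometry. The analysis of the penalty method in [7] assumes that the iterates have the rank of their accumulation point.

The algorithm of [19], however, drives $\lambda$ towards zero. We therefore ask: *do global stationary points stay bounded, and does rank invariance survive, as $\lambda\to0$?* We make no assumption on $(\mathcal A,b)$, and we fix a step size $\mu<1/\|\mathcal A\|^2$. Our results are the following.

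(i) For every $p$, the global stationary points for all $\lambda>0$ form a bounded set (Theorem 3.2). This is false for local minimizers, so it identifies a class of local minimizers that global stationarity excludes.

(ii) For each size $(m,n)$ there is a finite set $\mathcal R_{m,n}$ of rational numbers such that, for $p\notin\mathcal R_{m,n}$, the nonzero singular values of all global stationary points have a positive lower bound independent of $\lambda$ (Theorem 3.5 and Corollary 3.6).

(iii) For $p\notin\mathcal R_{m,n}$, rank invariance holds along the whole continuation, with exact SVDs, geometrically decreasing $\lambda$ and inner tolerances $o(\lambda^{2/(2-p)})$ (Theorem 3.8).

(iv) Every rational $p$ belongs to some $\mathcal R_{n,n}$. For suitable data the order $\lambda^{1/(2-p)}$ is then attained by global minimizers, and rank invariance fails (Theorem 4.4). The lower bound for global stationary points and rank invariance also fail for matrix completion (Corollary 4.5).

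Thus a lower bound independent of $\lambda$ holds for all sizes and data exactly when $p$ is irrational.

The role of rationality can be seen informally. Moving a distance $x$ among matrices of fixed rank may lower $\|X\|_p^p$ by $x^l$ and violate the constraints by $x^q$, with integers $l$ and $q$. A new singular value can absorb the violation at cost $x^{qp}$. The gain and the cost have the same order only when $p=l/q$. Our proof makes this precise through normal crossings, a classical route to Łojasiewicz inequalities [2, 4].

Section 2 collects the tools. Section 3 states the algorithm and proves (i)–(iii). Section 4 proves (iv), and Section 5 concludes.

## 2 Notations and preliminaries

We assume $\mathcal A\ne0$ and $b\in\operatorname{range}\mathcal A$. The second assumption loses no generality in (1.2), since projecting $b$ onto the range changes $\theta$ by a constant. Put $L=\|\mathcal A\|^2$, fix $\mu\in(0,1/L)$, and define
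$$\zeta=2\mu(1-p),\qquad \tau_\lambda=(\zeta\lambda)^{1/(2-p)},\qquad \kappa=\frac{2-p}{2(1-p)},\qquad F_\lambda=\frac{f_\lambda}{\lambda}.$$
We often use the identity $\tau_\lambda^2/\lambda=\zeta\tau_\lambda^p$. For nonnegative sequences, $a_k\asymp b_k$ means that each is at most a constant times the other. The matrix $p$-thresholding operator is
$$H_{\lambda\mu}(G)=\operatorname*{Argmin}_X\ \lambda\mu\|X\|_p^p+\tfrac12\|X-G\|_F^2 .$$

The next lemma combines the scalar thresholding formula [11, Lemma 2.1] with the equality case of von Neumann's trace inequality [6].

**Lemma 2.1** *If $X\in H_{\lambda\mu}(G)$, then $X$ and $G$ have a simultaneous ordered SVD, and $0\le\sigma_i(G)-\sigma_i(X)\le\kappa\tau_\lambda$ for all $i$. If $\sigma_i(X)>0$, then $\sigma_i(X)\ge\tau_\lambda$ and $\sigma_i(G)-\sigma_i(X)=\lambda\mu p\,\sigma_i(X)^{p-1}$.*

**Definition 2.2** *For $\varepsilon\ge0$, let $S_\lambda(\varepsilon)$ be the set of all $X$ such that*
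$$X\in H_{\lambda\mu}(X-\mu\nabla\theta(X)+E)\quad\text{for some $E$ with }\|E\|_F\le\varepsilon .$$
*The elements of $S_\lambda:=S_\lambda(0)$ are the global stationary points of (1.2).*

This is [19, Definition 2.6], with $\mu$ fixed as it is in the algorithm. Every global minimizer of (1.2) lies in $S_\lambda$ [11, Theorem 2.5].

Let $\mathcal Z_s$ be the real analytic manifold of triples $z=(U,\sigma,V)$, where $\sigma\in\mathbb R^s$ and the matrices $U\in\mathbb R^{m\times s}$, $V\in\mathbb R^{n\times s}$ have orthonormal columns. Put $\Xi(z)=U\operatorname{Diag}(\sigma)V^\top$.

**Lemma 2.3** *Let $X\in S_\lambda(\varepsilon)$ with $\varepsilon\le\tau_\lambda$, and let $z\in\mathcal Z_s$ be a reduced SVD of $X$. Then*
$$\theta(X)\le C_0\tau_\lambda^2,\tag{2.1}$$
*where $C_0$ does not depend on $\lambda$, $\varepsilon$ or $X$. Moreover, at $z$,*
$$d\Big(\sum_{i=1}^s\sigma_i^p\Big)+\frac1\lambda\,d(\theta\circ\Xi)=\frac1{\lambda\mu}\langle E,d\Xi\rangle .\tag{2.2}$$

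*Proof* Put $G=X-\mu\nabla\theta(X)+E$. Lemma 2.1 gives $\mu\|\nabla\theta(X)\|_F\le\sqrt n\,\kappa\tau_\lambda+\varepsilon$. Since $b\in\operatorname{range}\mathcal A$, $\theta$ is at most a constant times $\|\nabla\theta\|_F^2$. This proves (2.1).

The point $z$ locally minimizes $\lambda\mu\sum_i\sigma_i^p+\frac12\|\Xi-G\|_F^2$ on $\mathcal Z_s$. The first-order condition is (2.2). □

We use the following form of Hironaka's theorem [2, Theorem 4.4, Corollary 4.9]. Let $\varphi\not\equiv0$ be real analytic on a connected real analytic manifold $\mathcal U$. Then there is a proper surjective real analytic map $\pi$ from a real analytic manifold onto $\mathcal U$ with this property: in suitable coordinates $y$ centered at any given point, $\varphi\circ\pi$ is a monomial $y^a$ times a nonvanishing analytic function. If two germs and their difference all have this form, then the exponents of the two germs are comparable componentwise [2, Lemma 4.7].

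**Lemma 2.4** *Let $z_k\to\bar z$ in a real analytic submanifold $\mathcal Z$ of a Euclidean space. Let $\varphi_1,\dots,\varphi_N$ be real analytic near $\bar z$, none identically zero there. After passing to a subsequence, there are uniformly bounded linear maps $D_k:\mathbb R^\nu\to T_{z_k}\mathcal Z$ and nonnegative integer vectors $a_1,\dots,a_N\in\mathbb R^\nu$ such that:*

*(i) $d\varphi_i(z_k)\circ D_k=\varphi_i(z_k)\,(a_i+o(1))$;*

*(ii) $a_i\ne0$ if and only if $\varphi_i(\bar z)=0$;*

*(iii) if $a_j=ca_i$ with $c>0$, then $|\varphi_j(z_k)|\asymp|\varphi_i(z_k)|^c$;*

*(iv) if $|\varphi_i(z_k)|\asymp|\varphi_j(z_k)|$ and these numbers are nonzero, then $a_i=a_j$.*

*Proof* On a connected neighborhood of $\bar z$, apply the theorem to the product of all $\varphi_i$ and all differences $\varphi_i-\varphi_j$ that are not identically zero. Since $\pi$ is proper and surjective, a subsequence of $z_k$ has convergent preimages $y_k$. Take coordinates centered at their limit, so that $y_k\to0$.

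A factor of a monomial times a unit has the same form. Hence $\varphi_i\circ\pi=u_i\,y^{a_i}$ with $u_i(0)\ne0$, and any two of the $a_i$ are comparable. This gives (ii) and (iii). If $a_i\le a_j$ and $a_i\ne a_j$, then $\varphi_j(z_k)/\varphi_i(z_k)\to0$, which gives (iv).

Finally put $D_k=d\pi(y_k)\circ\operatorname{Diag}(y_k)$. Then (i) follows from $y_l\partial_l(uy^a)=(a_l+y_l\partial_lu/u)\,uy^a$. □

We assign the exponent $0$ to a function that vanishes identically near $\bar z$. It then satisfies (i) trivially.

## 3 The continuation algorithm and its convergence analysis

We first state the algorithm. We then study global stationary points as $\lambda\to0$ and apply the results to the iterates.

### 3.1 Scheme of the algorithm

Fix $\alpha\in(0,1)$ and a number $\bar\beta$ with
$$0\le\bar\beta<\gamma:=\sqrt{\frac{\alpha(1-\alpha)(1-\mu L)}{1-(1-\alpha)\mu L}} .$$
Here $\gamma$ is the extrapolation bound of [19]. Algorithm 1 is the continuation scheme of [19, Section 3.4] with exact SVDs and without a final value of $\lambda$.

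---

**Algorithm 1** Fixed point continuation with extrapolation

**Initialize:** Choose $X_0$, $\lambda_1>0$ and $\eta\in(0,1)$. Put $\lambda_j=\eta^{j-1}\lambda_1$ and $\tau_j=\tau_{\lambda_j}$. Choose tolerances $\varepsilon_j>0$ with $\varepsilon_j=o(\tau_j^2)$. Set $j=1$.

**Step 1.** Set $X^{j,-1}=X^{j,0}=X_{j-1}$ and $k=0$.

**Step 2.** Choose $\beta_{j,k}\in[0,\bar\beta]$ and compute
$$Y^{j,k}=X^{j,k}+\beta_{j,k}(X^{j,k}-X^{j,k-1}),\qquad X^{j,k+1}\in H_{\lambda_j\mu}\big(Y^{j,k}-\mu\nabla\theta(Y^{j,k})\big).$$

**Step 3.** If $\|X^{j,k+1}-Y^{j,k}\|_F>\varepsilon_j$, increase $k$ by one and go to Step 2. Otherwise set $X_j=X^{j,k+1}$, increase $j$ by one and go to Step 1.

---

We call $X_j$ the output of stage $j$.

**Lemma 3.1** *Every stage terminates, and $X_j\in S_{\lambda_j}(\varepsilon_j)$. There is $c_0>0$ such that for all iterates*
$$f_{\lambda_j}(X^{j,k})+c_0\sum_{i=1}^k\|X^{j,i}-X^{j,i-1}\|_F^2\le f_{\lambda_j}(X_{j-1}).\tag{3.1}$$

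*Proof* Put $\Delta_k=X^{j,k}-X^{j,k-1}$ and $c_1=\frac12(1-\alpha)(\frac1\mu-L)$. Inequality (3.14) of [19] gives
$$f_{\lambda_j}(X^{j,k+1})+c_1\|\Delta_{k+1}\|_F^2\le f_{\lambda_j}(X^{j,k})+c_1(\bar\beta/\gamma)^2\|\Delta_k\|_F^2 .$$
Summing and using $\Delta_0=0$ yields (3.1) with $c_0=c_1(1-\bar\beta^2/\gamma^2)$. An infinite stage would therefore have $\Delta_k\to0$, contradicting Step 3.

At termination, $X_j$ satisfies Definition 2.2 with $E=(I-\mu\mathcal A^*\mathcal A)(Y^{j,k}-X_j)$, and $\|E\|_F\le\varepsilon_j$. □

### 3.2 Uniform boundedness of global stationary points

**Theorem 3.2 (Uniform boundedness)** *For every $p\in(0,1)$, the set $\bigcup_{\lambda>0}S_\lambda$ is bounded.*

*Proof* Suppose that $X_k\in S_{\lambda_k}$ and $\|X_k\|_F\to\infty$. Applying (2.2) to the direction that rescales $\sigma$ gives
$$\lambda_kp\|X_k\|_p^p=\langle b-\mathcal A(X_k),\mathcal A(X_k)\rangle\le\|b\|^2/4 .$$
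Hence $\lambda_k\to0$, and (2.1) gives $\theta(X_k)/\lambda_k\to0$.

We may assume that all $X_k$ have the same rank $s$. Write $X_k=\Xi(z_k)/\omega_k$, where $\omega_k=1/\sigma_1(X_k)$ and $z_k=(U_k,\sigma^k,V_k)\in\mathcal Z_s$ has $\sigma^k_1=1$. Along a subsequence, $(z_k,\omega_k)\to(\bar z,0)$. Denote the limit of $\sigma^k$ by $\bar\sigma$.

Put $\Theta(z,\omega)=\frac12\|\mathcal A(\Xi(z))-\omega b\|^2$. By (2.2), $(z_k,\omega_k)$ is a critical point of
$$\sum_{i=1}^s(\sigma_i/\omega)^p+\frac{\Theta}{\lambda_k\omega^2}.$$
Apply Lemma 2.4 on $\mathcal Z_s\times\mathbb R$ to the functions $\sigma_i$, $\omega$ and $\Theta$, with exponents $a_i$, $a_\omega$ and $a_\Theta$. Composing the vanishing differential with $D_k$ and multiplying by $\omega_k^p$ gives
$$p\sum_{i=1}^s(\sigma_i^k)^p(a_i-a_\omega+o(1))+\omega_k^p\,\frac{\theta(X_k)}{\lambda_k}(a_\Theta-2a_\omega+o(1))=0 .$$
The last term tends to zero, and $a_i=0$ whenever $\bar\sigma_i>0$. In the limit, $p\big(\sum_i\bar\sigma_i^p\big)a_\omega=0$. This is impossible, because $\bar\sigma_1=1$ and $a_\omega\ne0$. □

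**Example 3.3** Consider the completion problem studied by Razin and Cohen [12]:
$$\theta(X)=\tfrac12\big((X_{12}-1)^2+(X_{21}-1)^2+X_{22}^2\big),\qquad X\in\mathbb R^{2\times2}.$$
Let $X_\lambda$ minimize $f_\lambda$ among matrices of rank at most one. The matrices $\left(\begin{smallmatrix}t&1\\1&1/t\end{smallmatrix}\right)$ show that $f_\lambda(X_\lambda)\to0$ as $\lambda\to0$. No matrix of rank at most one has $\theta=0$, so $\|X_\lambda\|_F\to\infty$.

If $Z$ is close to $X_\lambda$ and $Z_1$ is its best rank-one approximation, then
$$f_\lambda(Z)\ge f_\lambda(Z_1)-C\sigma_2(Z)+\lambda\sigma_2(Z)^p\ge f_\lambda(X_\lambda).$$
Thus the $X_\lambda$ are diverging local minimizers of (1.2). By Theorem 3.2, they are not global stationary points for small $\lambda$.

### 3.3 Rank of global stationary points as $\lambda\to0$

**Definition 3.4** *The exponent $p$ is nonresonant for the size $(m,n)$ if the following holds for all $\mathcal A$, $b$ and $\mu$ as in Section 2. Whenever $\lambda_k\to0$, $\varepsilon_k=o(\tau_{\lambda_k}^2)$, $X_k\in S_{\lambda_k}(\varepsilon_k)$ and $X_k\to\bar X$, we have $\operatorname{rank}X_k=\operatorname{rank}\bar X$ for large $k$ and*
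$$\big|\|X_k\|_p^p-\|\bar X\|_p^p\big|+\theta(X_k)/\lambda_k=o(\tau_{\lambda_k}^p).\tag{3.2}$$
*The set of the remaining exponents in $(0,1)$ is denoted by $\mathcal R_{m,n}$.*

**Theorem 3.5 (Resonant exponents)** *The set $\mathcal R_{m,n}$ is finite and consists of rational numbers.*

*Proof* (1) We show that every $p\in\mathcal R_{m,n}$ is rational. Take a sequence violating Definition 3.4, and write $\tau_k=\tau_{\lambda_k}$ and $r=\operatorname{rank}\bar X$. Pass to a subsequence on which the violation persists, the rank is a constant $s\ge r$, and the ordered reduced SVDs $z_k=(U_k,\sigma^k,V_k)$ converge to some $\bar z\in\mathcal Z_s$. Define
$$g(z)=\sum_{i\le r}\sigma_i^p-\|\bar X\|_p^p,\qquad T_k=|g(z_k)|+\sum_{r<i\le s}(\sigma_i^k)^p+\frac{\theta(X_k)}{\lambda_k}.$$
The function $g$ is analytic near $\bar z$, and $g(\bar z)=0$. By (2.1), $\theta(\bar X)=0$ and $T_k\to0$.

If $s>r$, then $T_k\ge\tau_k^p$ by Lemma 2.1. If $s=r$, then $T_k$ is the left side of (3.2). In both cases we may assume
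$$T_k\ge c\,\tau_k^p\quad\text{for some }c>0.\tag{3.3}$$
Passing to a further subsequence, let
$$\frac{g(z_k)}{T_k}\to w_g,\qquad\frac{(\sigma_i^k)^p}{T_k}\to w_i\quad(r<i\le s),\qquad\frac{\theta(X_k)}{\lambda_kT_k}\to w_\theta .$$
Then $w_i\ge0$, $w_\theta\ge0$ and $|w_g|+\sum_iw_i+w_\theta=1$.

Apply Lemma 2.4 to $g$, to $\sigma_i^2$ for $r<i\le s$, and to $\theta\circ\Xi$. Call the exponents $a_g$, $a_i$ and $a_\theta$. Compose (2.2) with $D_k$ and divide by $T_k$. The right side is $O(\varepsilon_k/(\lambda_kT_k))$, which tends to zero by (3.3). Therefore
$$w_ga_g+\frac p2\sum_iw_ia_i+w_\theta a_\theta=0.\tag{3.4}$$

Call one of the functions $\sigma_i^2$, $\theta\circ\Xi$ *dominant* if its weight is positive. We claim that every dominant function $\varphi$ satisfies
$$\varphi(z_k)\asymp T_k^{2/p}.\tag{3.5}$$
This is clear for $\sigma_i^2$. If $w_\theta>0$, then $T_k\asymp\theta(X_k)/\lambda_k=O(\tau_k^p)$ by (2.1). With (3.3) this gives $T_k\asymp\tau_k^p$, so $\theta(X_k)\asymp\tau_k^2\asymp T_k^{2/p}$. The claim follows.

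If no function is dominant, then $|w_g|=1$, so $g\not\equiv0$ and $a_g\ne0$. This contradicts (3.4). Hence some function is dominant. By (3.5) and Lemma 2.4 (ii) and (iv), all dominant functions have the same exponent $a\ne0$. Equation (3.4) becomes
$$w_ga_g+Wa=0\quad\text{with }W>0.$$
Thus $w_g\ne0$ and $a_g=c'a$, where $c'>0$ is rational because both vectors are nonnegative and integral. Lemma 2.4 (iii) and (3.5) now give
$$T_k\asymp|g(z_k)|\asymp T_k^{2c'/p}.$$
Since $T_k\to0$, we conclude that $p=2c'$, which is rational.

(2) We show finiteness. Only $\mathcal A^*\mathcal A$ and $\mathcal A^*b$ matter, so we may take $d=mn$. Nonresonance is then equivalent to the following statement. For all $\mathcal A,b,\mu,\bar X$ and $\delta>0$ there is $\rho>0$ such that, whenever $0<\lambda<\rho$, $X\in S_\lambda(\rho\tau_\lambda^2)$ and $\|X-\bar X\|_F<\rho$,
$$\operatorname{rank}X=\operatorname{rank}\bar X\quad\text{and}\quad\big|\|X\|_p^p-\|\bar X\|_p^p\big|+\theta(X)/\lambda\le\delta\tau_\lambda^p .$$
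This is a first-order formula in $p$ over the real field with exponentiation. By Wilkie's theorem [17], every subset of $\mathbb R$ defined by such a formula is a finite union of points and intervals. By (1), $\mathcal R_{m,n}$ contains no interval, so it is finite. □

**Corollary 3.6 (Uniform lower bound)** *Let $p\notin\mathcal R_{m,n}$, for instance let $p$ be irrational.*

*(i) There are $0<c\le C<\infty$ such that every nonzero singular value of every $X\in\bigcup_{\lambda>0}S_\lambda$ lies in $[c,C]$.*

*(ii) If (1.1) has a unique solution $M$, then for all small $\lambda$ every global minimizer of (1.2) has the same rank as $M$.*

*Proof* (i) Theorem 3.2 gives $C$. Suppose that the smallest nonzero singular value of $X_k\in S_{\lambda_k}$ tends to zero. Then $\lambda_k\to0$ by Lemma 2.1. By Theorem 3.2, a subsequence of constant rank converges, and its limit has smaller rank. This contradicts nonresonance.

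(ii) Global minimizers $X_\lambda$ satisfy $F_\lambda(X_\lambda)\le\|M\|_p^p$. Hence they are bounded, and their accumulation points as $\lambda\to0$ solve (1.1). So $X_\lambda\to M$, and Definition 3.4 applies. □

**Remark 3.7** A failure requires a degenerate limit. Suppose $\mathcal A$ is injective on the tangent space at $\bar X$ to the matrices of rank $r$. Then $\|X_k-\bar X\|_F=O(\sqrt{\theta(X_k)}+\sigma_{r+1}(X_k))$. Under (3.3) this gives $g(z_k)=o(T_k)$, whereas the proof above shows $w_g\ne0$. So the conclusion of Definition 3.4 holds at such a limit for every $p$.

### 3.4 Rank invariance of Algorithm 1

**Theorem 3.8 (Rank invariance along the continuation)** *Let $\{X^{j,k}\}$ and $\{X_j\}$ be generated by Algorithm 1.*

*(i) For every $p\in(0,1)$, the iterates are bounded and $\|X_j\|_p^p$ converges. Every accumulation point of $\{X_j\}$ is feasible for (1.1).*

*(ii) If $p\notin\mathcal R_{m,n}$, there are integers $j_0$ and $r$ such that*
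$$\operatorname{rank}X^{j,k}=\operatorname{rank}X^*=r$$
*for all $j\ge j_0$, all $k$, and every accumulation point $X^*$ of $\{X_j\}$.*

*Proof* (i) By (3.1) and (2.1), for large $j$ and every $k$,
$$F_{\lambda_{j+1}}(X^{j+1,k})\le F_{\lambda_{j+1}}(X_j)=F_{\lambda_j}(X_j)+\Big(\frac1\eta-1\Big)\frac{\theta(X_j)}{\lambda_j}\le F_{\lambda_j}(X_j)+C\tau_j^p .$$
Since $\sum_j\tau_j^p<\infty$, the nonnegative sequence $F_{\lambda_j}(X_j)$ converges to some $N^*$, and all iterates are bounded. Also $\theta(X_j)/\lambda_j\to0$. Hence $\|X_j\|_p^p\to N^*$, and accumulation points are feasible.

(ii) Every accumulation point $X^*$ of $\{X_j\}$ has $\|X^*\|_p^p=N^*$. Applying (3.2) to all convergent subsequences gives
$$\big|\|X_j\|_p^p-N^*\big|+\theta(X_j)/\lambda_j=o(\tau_j^p).$$
The ratio $\lambda_j/\lambda_{j-1}$ is constant, so $F_{\lambda_j}(X_{j-1})-F_{\lambda_j}(X_j)=o(\tau_j^p)$. By (3.1),
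$$\sum_k\|X^{j,k}-X^{j,k-1}\|_F^2=o(\lambda_j\tau_j^p)=o(\tau_j^2).$$

For $j\ge2$, all nonzero singular values of the iterates of stage $j$ are at least $\tau_j$. This includes $X^{j,0}$, because $\tau_{j-1}>\tau_j$. As in [19, Theorem 3.5], a change of rank therefore needs a step of length at least $\tau_j$. No such step occurs for large $j$, so the rank is eventually a constant $r$. Nonresonance gives $\operatorname{rank}X^*=r$. □

## 4 Counterexamples for rational p

In this section $p=l/q$, where $l<q$ are even positive integers. Every rational number in $(0,1)$ has this form. We take $m=n$ and let $\mathcal A$ be the orthogonal projection onto the matrices of trace zero. Thus $L=1$, and we fix $\mu\in(0,1)$.

With $b=\mathcal A(M)$, the feasible set of (1.1) is the line $M(x):=M+xI$, $x\in\mathbb R$. We construct $M$ from Jordan blocks, which supply singular values of order $x^q$, and rotation blocks, which control the other singular values.

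### 4.1 Construction of the data

Put $\phi(t,x)=(1-2tx+x^2)^{p/2}$ for $|t|<1$.

**Lemma 4.1** *There is a continuous function $\Psi$ with $\Psi(x)=O(x^{2l})$ near $0$ and $\inf_{|x|\ge x_0}\Psi(x)>0$ for every $x_0>0$, such that the following holds. Given $c_1,\dots,c_l\in\mathbb R$, for every large integer $Q$ there are $t_1,\dots,t_Q\in(-1,1)$ with*
$$\sum_{i=1}^Q(\phi(t_i,x)-1)=Q\Psi(x)+\Delta_Q(x).$$
*Here $|\Delta_Q|\le C$ on $\mathbb R$ and $\big|\Delta_Q(x)-\sum_{j=1}^lc_jx^j\big|\le C|x|^{l+1}$ on $[-1,1]$, with $C$ independent of $Q$.*

*Proof* For $|x|<1$ we have $\phi(t,x)=\sum_{j\ge0}C_j(t)x^j$, where $C_j$ is the Gegenbauer polynomial with parameter $-p/2$. It has degree exactly $j$, and $C_0=1$. These polynomials are orthogonal for the probability measure $\nu$ with density proportional to $(1-t^2)^{-(1+p)/2}$ [14, Section 4.7]. Together with continuity and the identity $\phi(t,x)=|x|^p\phi(t,1/x)$, this gives
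$$\int\phi(t,x)\,d\nu(t)=\max\{1,|x|^p\}.$$

Let $\bar t_1,\dots,\bar t_l\in(-1,1)$ and $w_1,\dots,w_l>0$ be the nodes and weights of Gauss quadrature for $\nu$. Put $\Psi(x)=\sum_iw_i\phi(\bar t_i,x)-1$. The rule is exact in degrees below $2l$, so $\Psi(x)=O(x^{2l})$.

For $x\ne0$ we have $\partial_t^{2l}\phi(t,x)<0$ on $(-1,1)$. Hence $\phi(\cdot,x)$ lies below its Hermite interpolant at the doubled nodes, strictly so away from the nodes. Integration gives $\Psi(x)>\max\{1,|x|^p\}-1$. This proves the assertions about $\Psi$.

Choose positive integers $Q_i=Qw_i+O(1)$ with sum $Q$, and consider the equations
$$\sum_{i=1}^l\frac{Q_i}{Q}\,C_j(t_i')=\frac{c_j}{Q},\qquad j=1,\dots,l.$$
Their limit as $Q\to\infty$ is solved by $t'=\bar t$. The Jacobian $(w_iC_j'(\bar t_i))$ is invertible, since the nodes are distinct and $C_1',\dots,C_l'$ span the polynomials of degree below $l$. The implicit function theorem gives solutions $t_i'=\bar t_i+O(1/Q)$.

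Use each $t_i'$ exactly $Q_i$ times. Then $\Delta_Q$ has the required Taylor polynomial of degree $l$, and
$$\Delta_Q(x)=\sum_iQ_i\big(\phi(t_i',x)-\phi(\bar t_i,x)\big)+\sum_i(Q_i-Qw_i)\big(\phi(\bar t_i,x)-\phi(0,x)\big).$$
For $t$ in a compact subinterval of $(-1,1)$, the function $\partial_t\phi$ is bounded for $x\in\mathbb R$, and $\partial_x^{l+1}\partial_t\phi$ is bounded for $|x|\le1$. The mean value theorem gives both bounds on $\Delta_Q$. □

Define constants, depending only on $p$ and $\mu$, by
$$B=\frac\kappa\mu,\qquad e_1=B^2+1,\qquad e_2=\kappa e_1,\qquad \rho_*=\min\Big\{1,\frac p\zeta(2B)^{p-1}\Big\},$$
$$\Gamma=\Big(\frac2p-1\Big)e_1=\Big(\frac2p-2\Big)e_2 .$$
Note that $B>1$ and $\zeta<2$. Put $K=\lceil4\delta^{-p}\rceil$, and fix $\delta\in(0,1)$ so small that
$$K\delta^2(2e_2/p)^{2/p}<1,\qquad \zeta K\rho_*^2/2>e_2 .\tag{4.1}$$
This is possible because $K\to\infty$ and $K\delta^2\to0$ as $\delta\to0$. Let $d_0=1$ and $d_1=\dots=d_K=\delta$.

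**Lemma 4.2** *There are a power of two $n$ and a matrix $M\in\mathbb R^{n\times n}$ of rank $r=n-K-1$ with the following properties, where $N_0=\|M\|_p^p$.*

*(i) For small $|x|$, the $K+1$ smallest singular values of $M(x)$ are analytic functions $s_i(x)=d_ix^q(1+O(x))$, $0\le i\le K$. If also $x\ne0$, then every pair $(u,v)$ of unit singular vectors for $s_i(x)$ satisfies $\langle u,v\rangle=s_i'(x)$.*

*(ii) The sum of the $p$-th powers of the $r$ largest singular values is $N_0+g(x)$, where $g$ is analytic near $0$ and $g(x)=-2x^l+O(x^{l+1})$.*

*(iii) $M$ is the unique solution of (1.1).*

*Proof* Let $J$ be the nilpotent Jordan block of size $q$, and let $a>0$. Near $x=0$, the matrix $xI+aJ$ has $q-1$ singular values close to $a$. Their product and the sum of their $p$-th powers are analytic in $x$, since the corresponding eigenvalues of the Gram matrix form an isolated positive cluster. The determinant is $x^q$, so the remaining singular value is analytic and equals $a^{1-q}x^q(1+O(x))$.

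Let $M_J$ be block diagonal with one block $J$ and $K$ blocks $aJ$, where $a^{1-q}=\delta$. Let $M$ consist of $M_J$ and the $Q$ blocks
$$R_i=-\begin{pmatrix}t_i&-\sqrt{1-t_i^2}\\ \sqrt{1-t_i^2}&t_i\end{pmatrix}.$$
Then $\|xI+R_i\|_p^p=2\phi(t_i,x)$.

The derivative of a simple nonzero singular value in the direction $I$ is $\langle u,v\rangle$. For small $x\ne0$ we have $s_0\ne s_1=\dots=s_K$. The singular pairs for $s_1$ are $(w\otimes\tilde u,w\otimes\tilde v)$, where $w\in\mathbb R^K$ is a unit vector and $(\tilde u,\tilde v)$ is the corresponding pair of $xI+aJ$. This proves (i).

Let $g_J(x)$ be the increment, from $0$ to $x$, of the sum of $p$-th powers of the large singular values of $M_J+xI$. Choose $c_1,\dots,c_l$ so that $g_J(x)+2\sum_jc_jx^j=-2x^l+O(x^{l+1})$, and take the $t_i$ from Lemma 4.1. This gives (ii). Moreover,
$$\|M(x)\|_p^p-N_0=\big[\|M_J+xI\|_p^p-\|M_J\|_p^p+2\Delta_Q(x)\big]+2Q\Psi(x).$$
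Near zero the bracket equals $(K\delta^p-1)x^l+O(|x|^{l+1})$, uniformly in $Q$. It is therefore positive for $0<|x|\le x_0$, with $x_0$ independent of $Q$. It is also bounded below on $\mathbb R$, uniformly in $Q$. Hence (iii) holds for all large $Q$.

Since $q$ is even, we can choose such a $Q$ with $n=q(K+1)+2Q$ a power of two. □

### 4.2 Failure of rank invariance

For these data put
$$W_\lambda=\{X\in S_\lambda: F_\lambda(X)\le N_0-\Gamma\tau_\lambda^p\}.$$

**Lemma 4.3** *There are $\bar\lambda>0$ and $C>0$ such that, for $0<\lambda<\bar\lambda$, we have $\min F_\lambda<N_0-\Gamma\tau_\lambda^p$, and every $X\in W_\lambda$ satisfies*
$$\tau_\lambda\le\sigma_{r+1}(X)\le C\tau_\lambda,\qquad F_{\lambda/2}(X)<N_0-\Gamma\tau_\lambda^p.\tag{4.2}$$

*Proof* Write $\tau=\tau_\lambda$, and note that $\lambda=o(\tau^p)$.

(1) *The minimum value.* Put $\xi=(2e_2/p)^{1/p}$ and choose $x$ with $x^q=\xi\tau$. Obtain $X$ from $M(x)$ by setting the singular values $s_1,\dots,s_K$ to zero. Then
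$$F_\lambda(X)-N_0\le g(x)+s_0^p+\frac{Ks_1^2}{2\lambda}=\tau^p\Big(-\xi^p+\frac\zeta2K\delta^2\xi^2+o(1)\Big).$$
Since $\xi^p=\Gamma+2e_2>\Gamma+2$, the first assertion follows from (4.1).

(2) *Stationarity.* Take any sequence $\lambda\to0$ and points $X\in W_\lambda$. It suffices to prove (4.2) along a subsequence, with $C=3B/\delta$. Since $F_\lambda(X)\le N_0$, Lemma 4.2 (iii) gives $X\to M$.

Write $-\nabla\theta(X)=R=M(x)-X$, where $x=\operatorname{tr}(X-M)/n\to0$. Then $\operatorname{tr}R=0$ and $\theta(X)=\frac12\|R\|_F^2$. Lemma 2.1, applied to $X\in H_{\lambda\mu}(X+\mu R)$, gives
$$X=\sum_i\sigma_iu_iv_i^\top,\qquad R=\sum_i\rho_iu_iv_i^\top,\qquad0\le\rho_i\le B\tau,$$
with $\rho_i=\lambda p\sigma_i^{p-1}$ whenever $\sigma_i>0$. In particular, the numbers $\sigma_i+\rho_i$ are the singular values of $M(x)$, with singular pairs $(u_i,v_i)$.

For the $r$ large singular values, $\rho_i=\lambda p(\sigma_i+\rho_i)^{p-1}+O(\lambda^2)$. By the derivative formula for functions of singular values [6], they contribute $\lambda g'(x)+O(\lambda^2)$ to $\operatorname{tr}R=\sum_i\rho_i\langle u_i,v_i\rangle$.

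Relabel the other indices by $0,\dots,K$ so that $\sigma_i+\rho_i=s_i(x)$. From now on, sums run over these indices. Multiply $\operatorname{tr}R=0$ by $x/q$ and use Lemma 4.2 (i) and (ii). This gives
$$\sum_i\rho_is_i(x)(1+O(x))=2p\lambda x^l(1+O(x))+O(\lambda^2),\tag{4.3}$$
which also holds when $x=0$. In addition,
$$\|X\|_p^p-N_0=g(x)+\sum_i\sigma_i^p+O(\lambda),\qquad \frac{\theta(X)}\lambda=\sum_i\frac{\rho_i^2}{2\lambda}+O(\lambda).\tag{4.4}$$

(3) *Rescaling.* The ratio $x^q/\tau$ is bounded. Otherwise $\sigma_i=(1+o(1))d_ix^q$ along a subsequence, and (4.4) gives $\|X\|_p^p-N_0=(K\delta^p-1+o(1))x^l>0$, contrary to $X\in W_\lambda$.

We may thus assume that $x^q/\tau\to\xi$, $\sigma_i/\tau\to\tilde\sigma_i$ and $\rho_i/\tau\to\tilde\rho_i$. The limits satisfy
$$\tilde\sigma_i+\tilde\rho_i=d_i\xi,\qquad0\le\tilde\rho_i\le B .$$
For each $i$, either $\tilde\sigma_i=0$, or $\tilde\sigma_i\ge1$ and $\zeta\tilde\rho_i=p\tilde\sigma_i^{p-1}$.

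Dividing (4.3) by $\tau^2$ gives $\zeta\sum_i\tilde\rho_i(\tilde\sigma_i+\tilde\rho_i)=2p\xi^p$, that is,
$$e:=\frac\zeta2\sum_i\tilde\rho_i^2=\frac p2\Big(2\xi^p-\sum_i\tilde\sigma_i^p\Big).\tag{4.5}$$
By (4.4) and (4.5),
$$\frac{F_\lambda(X)-N_0}{\tau^p}\to-\Big(\frac2p-1\Big)e,\qquad\frac{F_{\lambda/2}(X)-N_0}{\tau^p}\to-\Big(\frac2p-2\Big)e.\tag{4.6}$$
Since $X\in W_\lambda$, the first limit implies $e\ge e_1$.

(4) *The extra singular value.* If all $\tilde\sigma_i$ vanished, then $\xi=\tilde\rho_0\le B$, and (4.5) would give $e\le pB^p<e_1$. Hence $\sigma_{r+1}(X)\ge\tau$ eventually.

If $\delta\xi\ge2B$, then $\tilde\sigma_i\ge\delta\xi/2$ for $i\ge1$. This would give $\sum_i\tilde\sigma_i^p\ge K\delta^p\xi^p/2^p>2\xi^p$, contradicting (4.5). Hence $\delta\xi<2B$, and $\sigma_{r+1}(X)\le C\tau$ eventually.

(5) *The next parameter.* By (4.6), it remains to prove $e>e_2$.

Suppose $\delta\xi\ge1$. For $i\ge1$, either $\tilde\rho_i=\delta\xi\ge1$ or $\tilde\rho_i\ge(p/\zeta)(2B)^{p-1}$. Thus $e\ge\zeta K\rho_*^2/2>e_2$ by (4.1).

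Suppose $\delta\xi<1$. Then $\tilde\sigma_i=0$ for $i\ge1$, and $\tilde\sigma_0\le\xi$. So (4.5) gives $e\ge p\xi^p/2$, and therefore
$$e\le B^2+K\delta^2\xi^2\le B^2+K\delta^2(2e/p)^{2/p}.$$
If $e\le e_2$, then (4.1) yields $e<B^2+1=e_1$, a contradiction. Hence $e>e_2$ in both cases. □

**Theorem 4.4 (Every rational exponent is resonant)** *Let $p\in(0,1)$ be rational and $\mu\in(0,1)$. For the data of Lemma 4.2, problem (1.1) has the unique solution $M$, of rank $r$, and the following statements hold.*

*(i) For $0<\lambda<\bar\lambda$, every global minimizer $X$ of (1.2) satisfies $\tau_\lambda\le\sigma_{r+1}(X)\le C\tau_\lambda$. In particular, $p\in\mathcal R_{n,n}$.*

*(ii) Let $\eta\in[\frac12,1)$ and $0<\lambda_1<\bar\lambda$. There are a nonempty open set of initial points and numbers $\bar\varepsilon_j>0$ such that, whenever $X_0$ is in this set and $\varepsilon_j\le\bar\varepsilon_j$ for all $j$, Algorithm 1 satisfies $X_j\to M$ and $\operatorname{rank}X_j>r$ for every $j\ge1$.*

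*Proof* (i) By Lemma 4.3, global minimizers lie in $W_\lambda$ and satisfy (4.2). They converge to $M$ as $\lambda\to0$, so $p$ is resonant.

(ii) Fix $\lambda<\bar\lambda$. Since $H_{\lambda\mu}$ has a closed graph, the sets
$$\{X\in S_\lambda(\varepsilon):F_\lambda(X)\le N_0-\Gamma\tau_\lambda^p\}$$
are compact, and they decrease to $W_\lambda$ as $\varepsilon\downarrow0$. By (4.2), for all small $\varepsilon$ they lie in the open set
$$O_\lambda=\{X:\ \sigma_{r+1}(X)>0,\ F_{\lambda/2}(X)<N_0-\Gamma\tau_\lambda^p\}.$$
Let $\bar\varepsilon_j$ be such a value of $\varepsilon$ for $\lambda=\lambda_j$. Take any $X_0$ with $F_{\lambda_1}(X_0)<N_0-\Gamma\tau_1^p$. These points form a nonempty open set by Lemma 4.3.

If $F_{\lambda_j}(X_{j-1})<N_0-\Gamma\tau_j^p$, then Lemma 3.1 gives $X_j\in O_{\lambda_j}$. Since $\eta\ge\frac12$,
$$F_{\lambda_{j+1}}(X_j)\le F_{\lambda_j/2}(X_j)<N_0-\Gamma\tau_j^p<N_0-\Gamma\tau_{j+1}^p .$$
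By induction, $\operatorname{rank}X_j>r$ and $F_{\lambda_j}(X_j)<N_0$ for all $j$. The last inequality and the uniqueness of $M$ give $X_j\to M$. □

### 4.3 Matrix completion

Let $P_\Omega$ be the projection that keeps the entries indexed by $\Omega$.

**Corollary 4.5** *Let $p\in(0,1)$ be rational and $\mu\in(0,1)$. There is a loss $\frac12\|P_\Omega(Z-\widehat M)\|_F^2$, with $\Omega$ the set of off-diagonal positions, such that:*

*(i) for all small $\lambda$, some global stationary point has a nonzero singular value of order $\lambda^{1/(2-p)}$;*

*(ii) for each $\eta\in[\frac12,1)$, some run of Algorithm 1 has stage outputs that converge to $\widehat M$ and all have rank greater than $\operatorname{rank}\widehat M$.*

*Proof* We use a real version of the unitary operator bases of quantum information theory [16]. Since $n$ is a power of two, there is an $n\times n$ Hadamard matrix. Form the $n^2$ matrices $P_\iota=n^{-1/2}D\Pi$, where $D$ is diagonal with a row of the Hadamard matrix on its diagonal and $\Pi$ is a cyclic shift. They are an orthonormal basis of $\mathbb R^{n\times n}$, and $P_\iota P_\iota^\top=I/n$.

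Let $\Phi(X)$ be the matrix of the operator $P\mapsto XP$ in this basis. Up to a fixed orthogonal similarity, $\Phi(X)=X\otimes I_n$. All its diagonal entries equal $\langle P_\iota,XP_\iota\rangle=\operatorname{tr}X/n$. Hence $P_\Omega\Phi(X)=\Phi(\mathcal A(X))$. With $\widehat M=\Phi(M)$, the gradient of the completion loss at $\Phi(X)$ is $\Phi(\nabla\theta(X))$.

The map $\Phi$ repeats each singular value $n$ times. It therefore multiplies both the thresholding objective and its minimum value by $n$. So $X\in H_{\lambda\mu}(G)$ implies $\Phi(X)\in H_{\lambda\mu}(\Phi(G))$.

Thus $\Phi$ maps global stationary points to global stationary points, and runs to runs, with tolerances multiplied by $\sqrt n$. Both assertions now follow from Theorem 4.4. □

## 5 Conclusion

We studied Schatten $p$-quasi-norm regularized least squares in the limit $\lambda\to0$, with a fixed step size below $1/L$. Global stationary points stay bounded for every $p$. For irrational $p$, and for all but finitely many $p$ at a given matrix size, their nonzero singular values also stay away from zero, and Algorithm 1 is rank invariant. For each rational $p$ there are data for which both properties fail.

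The constants and the sets $\mathcal R_{m,n}$ are not explicit, and our counterexamples are large. We have not proved that the stage outputs converge in general, and the analysis does not cover approximate SVDs. It would be interesting to bound the denominators in $\mathcal R_{m,n}$ in terms of $m$ and $n$.

## References

1. Bach, F.R.: Consistency of trace norm minimization. J. Mach. Learn. Res., **9**, 1019-1048 (2008)
2. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS, **67**, 5-42 (1988)
3. Chen, X., Xu, F., Ye, Y.: Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. SIAM J. Sci. Comput., **32**(5), 2832-2852 (2010)
4. Feehan, P.M.N.: Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. Geom. Topol., **23**, 3273-3313 (2019)
5. Goldfarb, D., Ma, S.: Convergence of fixed-point continuation algorithms for matrix rank minimization. Found. Comput. Math., **11**, 183-210 (2011)
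6. Lewis, A.S., Sendov, H.S.: Nonsmooth analysis of singular values. Part I: theory. Set-Valued Anal., **13**(3), 213-241 (2005)
7. Lu, Z., Zhang, Y.: Penalty decomposition methods for rank minimization. arXiv:1008.5373 (2010)
8. Lu, Z., Zhang, Y., Lu, J.: $\ell_p$ regularized low-rank approximation via iterative reweighted singular value minimization. Comput. Optim. Appl., **68**, 619-642 (2017)
9. Ma, S., Goldfarb, D., Chen, L.: Fixed point and Bregman iterative methods for matrix rank minimization. Math. Program., **128**(1-2), 321-353 (2011)
10. Mazumder, R., Saldana, D.F., Weng, H.: Matrix completion with nonconvex regularization: spectral operators and scalable algorithms. arXiv:1801.08227 (2018)
11. Peng, D., Xiu, N., Yu, J.: Global optimality conditions and fixed point continuation algorithm for non-Lipschitz $\ell_p$ regularized matrix minimization. Sci. China Math., **61**, 1139-1152 (2018)
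12. Razin, N., Cohen, N.: Implicit regularization in deep learning may not be explainable by norms. Advances in Neural Information Processing Systems, **33** (2020)
13. Shen, W., Zhu, L., Hu, Y., Li, C., Yang, X.: Dynamic proximal gradient algorithms for Schatten-$p$ quasi-norm regularized problems. arXiv:2603.00333 (2026)
14. Szegő, G.: Orthogonal Polynomials, 4th edn. American Mathematical Society, Providence (1975)
15. Wang, H., Wang, Y., Yang, X.: Efficient low-rank identification via accelerated iteratively reweighted nuclear norm minimization. arXiv:2406.15713 (2024)
16. Werner, R.F.: All teleportation and dense coding schemes. J. Phys. A, **34**, 7081-7094 (2001)
17. Wilkie, A.J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. J. Amer. Math. Soc., **9**(4), 1051-1094 (1996)
18. Zeng, C.: Proximal linearization methods for Schatten $p$-quasi-norm minimization. Numer. Math., **153**, 213-248 (2023)
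19. Zhang, X., Peng, D.: Fixed point continuation algorithm with extrapolation for Schatten p-quasi-norm regularized matrix optimization problems. Preprint
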